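\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conj}[theorem]{Conjecture}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}

\begin{document}

\title[Sharp lower bounds in quantization on curves]{Sharp lower bounds in quantization on polygonal and semicircular curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we first consider the uniform distribution on the boundary of a simple polygon of perimeter $L$. For all $n$ above an explicit threshold, we prove that the $n$th quantization error is at least $L^2/(12(n+\Delta)^2)$, where $\Delta$ is an explicit function of the angles, and we find the cases of equality. The bound is exact up to a term of order $n^{-4}$, whose coefficient we compute. For large $n$, a corner whose sides meet at more than $30.0006\ldots$ degrees carries exactly one optimal quantizer off the curve, and a corner below this angle carries at least two. Then, we take any mixture, with positive weights, of the uniform distributions on the base and the arc of a semicircular disc. For large $n$ we obtain the form of the optimal sets, an expansion of the error and, apart from near ties, the number $k(n)$ of quantizers on the base. This answers questions of Pena, Rodrigo, Roychowdhury, Sifuentes and Suazo. Finally, for almost every mixing weight, we show that every formula $\lfloor\kappa'n+\beta'\rfloor$ for $k(n)$ is wrong for at least $(|\gamma|+o(1))\log X$ integers $n\le X$, with an explicit $\gamma\ne0$, and that exactly one such formula attains this bound.
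\end{abstract}

\maketitle

\section{Introduction}

To quantize a probability distribution is to replace it by $n$ points with the least possible mean squared error $V_n$. The survey \cite{GN} describes the uses of this procedure in engineering, and the book \cite{GL} develops its theory. For distributions on curves, the leading term of $V_n$ is well understood: see \cite[Section~13]{GL} for length measure, and \cite{A} for rectifiable measures. Finer information has been obtained for special curves. Rosenblatt and Roychowdhury \cite{RR} treated the segment, the circle and the equilateral triangle. Pena, Rodrigo, Roychowdhury, Sifuentes and Suazo \cite{PRRSS} treated the regular hexagon, a semicircular curve and an ellipse. Hansen, Marquez, Roychowdhury and Torres \cite{HMRT} extended the hexagon formula to regular $m$-gons, for $n$ divisible by $m$.

Two features of \cite{PRRSS} lead to the present work. First, for the hexagon of side one and $n=6k$, the formula in \cite[Theorem~3.8]{PRRSS} can be rewritten as
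\begin{equation}\label{hex}
V_n=\frac{6^2}{12\big(n+6(4/\sqrt{13}-1)\big)^2},
\end{equation}
as if every corner supplied a fraction of an extra quantizer. There, and in \cite{HMRT}, symmetry is invoked to place one point in each corner and all other points on the sides. One may ask how far the formula and this picture extend. Second, on the semicircular curve, the number $k(n)$ of quantizers on the base is found in \cite{PRRSS} by a search that starts from $\lfloor n(\sqrt2-1)\rfloor$; auxiliary sequences for other mixtures appear in \cite{RS}. Item~4.13 of \cite{PRRSS} asks for an estimate of $k(n)$ and for the asymptotics of $V_n$. One may also ask how good a floor formula for $k(n)$ can be.

Section~\ref{secpoly} concerns arbitrary simple polygons. Theorem~\ref{ThLower} shows that \eqref{hex} is an equality case of a lower bound which holds for every such polygon once $n$ exceeds an explicit threshold. Its proof rests on Lemma~\ref{wedge}, which solves the problem at a corner of any angle with no assumption of symmetry. Theorem~\ref{ThLarge} gives the next term of $V_n$ and the form of the optimal sets for large $n$. By Proposition~\ref{angle}, the rule of one point per corner then holds down to $30.0006\ldots$ degrees and no further. Proposition~\ref{curved} carries the corner term over to curves with curved sides.

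Section~\ref{secsemi} concerns the semicircular curve with an arbitrary mixing weight $p\in(0,1)$; the case in \cite{PRRSS} is $p=\frac12$. Theorem~\ref{ThSemi} answers the questions of item~4.13. The leading term of $V_n$ there also follows from \cite{A}. The further terms, the proof of symmetry and the formula for $k(n)$ are, to our knowledge, new. Theorem~\ref{ThFloor} shows that for almost every $p$ no floor formula is eventually correct, and determines the least possible number of mistakes asymptotically.

Finally, we point out two limitations. The threshold for $n$ is explicit only in Theorem~\ref{ThLower}. Also, for the particular weight $p=\frac12$ we identify the only floor formula that is correct on a set of density one, but we do not decide whether it fails infinitely often.

\section{Preliminaries}

Let $\mu$ be a finite nonatomic Borel measure with compact support $\Gamma\subset\mathbb R^2$. Its $n$th \emph{quantization error} is
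\[
V_n=\inf\Big\{\int\min_{a\in\alpha}|x-a|^2\,d\mu(x):\ \alpha\subset\mathbb R^2,\ \operatorname{card}\alpha\le n\Big\}.
\]
A minimizer $\alpha$ is an \emph{optimal set of $n$-means}, and its elements are \emph{quantizers}. The \emph{cell} of $a\in\alpha$ consists of the points of $\Gamma$ for which $a$ is a nearest element of $\alpha$. We use the following facts from \cite[Section~4]{GL}. Optimal sets exist and have $n$ elements. Their cells have positive measure and overlap in null sets, and each quantizer is the centroid of its cell.

Partitions are understood up to null sets. Their members have positive measure and are also called cells. If $C$ has centroid $c(C)$, put
\begin{equation}\label{Q}
Q(C)=\int_C|x-c(C)|^2\,d\mu(x)=\frac1{2\mu(C)}\int_C\int_C|x-y|^2\,d\mu(x)\,d\mu(y).
\end{equation}
Then $V_n$ is the least value of $\sum Q(C)$ over partitions into $n$ cells, and the cells of any optimal set attain it. For disjoint $A$ and $B$,
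\begin{equation}\label{merge}
Q(A\cup B)=Q(A)+Q(B)+\frac{\mu(A)\mu(B)}{\mu(A)+\mu(B)}\,|c(A)-c(B)|^2.
\end{equation}
We write $\{x\}$ for the fractional part of $x$ and $\langle x\rangle$ for its distance to $\mathbb Z$. Throughout,
\[
\vp(S)=S^3-3S+2=(S-1)^2(S+2).
\]

A \emph{curve with corners} is a simple closed curve made of finitely many closed regular $C^2$ arcs, such that the two tangent rays at each junction make an angle in $(0,\pi)$. At a reflex corner, this is the angle measured outside the curve. On such a curve, the distance between two points is comparable to the length of the shorter arc joining them. The next lemma uses the familiar device of adding one point and removing another (compare \cite{Gr, GLP}).

\begin{lemma}\label{delone}
Let $\mu$ have a density bounded between positive constants on a curve with corners. There is $K$ such that, for every optimal set of $n$-means with $n\ge2$, the cells have diameter at most $K/n$ and measure between $1/(Kn)$ and $K/n$, and the quantizers are at least $1/(Kn)$ apart.
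\end{lemma}

\begin{proof}
Let $x\in\Gamma$ be farthest from the optimal set $\alpha$, at distance $\rho$. Adding $x$ to any nonempty subset of $\alpha$ lowers the integrand by at least $\rho^2/2$ within distance $\rho/4$ of $x$. So it lowers the error by at least a constant times $\rho^3$. Removing $a\in\alpha$ and giving its cell $C$ to $b\in\alpha\setminus\{a\}$ costs $\mu(C)|a-b|^2$. By optimality, $\mu(C)|a-b|^2$ is at least a constant times $\rho^3$.

Since $\mu(C)=O(\rho)$, the ratio $|a-b|/\rho$ is bounded below. Since $\Gamma$ is connected, some $b$ has $|a-b|\le2\rho$, so $\mu(C)/\rho$ is bounded below. Summing over the cells shows that $\rho$ is comparable to $1/n$.
\end{proof}

\section{Quantization for a uniform distribution on the boundary of an arbitrary polygon}\label{secpoly}

We begin with a single corner.

\begin{defi}
For $0<\theta<\pi$ and integers $j\ge1$, put $\sigma=\sin^2(\theta/2)$ and
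\[
w_j=w_j(\theta)=\frac{2j}{\sqrt{1+(4j^2-1)\sigma}},\qquad \delta=\delta(\theta)=\max_{j\ge1}\,(w_j-j).
\]
We call $j$ \emph{optimal for $\theta$} if it attains the maximum.
\end{defi}

Since $1<w_j<\sigma^{-1/2}$, the maximum exists and is positive. As $w_j$ is strictly concave in $j$, either one $j$ or two consecutive ones are optimal.

A \emph{wedge} is the union of two segments that leave a common vertex at angle $\theta$, with length as the measure. A cell is \emph{mixed} if it has positive length on both segments, and \emph{pure} otherwise. Its lengths on the two segments are its \emph{legs}. A finite partition is \emph{ordered} if each cell meets each segment in an interval, possibly empty, and the mixed cells occur in the same order on both segments.

The cells of an optimal set are ordered. Indeed, Voronoi regions are convex. Moreover, if the cell of $a$ precedes that of $b$ on one segment, then the affine function $|x-a|^2-|x-b|^2$ is negative at the vertex, so the order cannot be reversed on the other.

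The \emph{standard $j$-block} is obtained by cutting the initial piece of length $w_j/2$ of each segment into $j$ equal intervals, and joining corresponding intervals into $j$ mixed cells. The \emph{excess} of a cell $C$ of length $S$ is
\[
e(C)=12Q(C)-3S+2.
\]
Here the last two terms are the usual Lagrange terms for the total length and the number of cells. An interval has excess $\vp(S)\ge0$.

\begin{lemma}\label{wedge}
Fix $0<\theta<\pi$.

$(i)$ Every ordered partition of a wedge satisfies $\sum e(C)\ge-2\delta$. Equality holds exactly when the partition consists of a standard $j$-block with $j$ optimal and of pure cells of length $1$.

$(ii)$ Suppose that $\sum e(C)\to-2\delta$ along a sequence of ordered partitions of wedges. Then there are a subsequence and an optimal $j$ for which the first $j$ cells on each segment are mixed and converge to the standard $j$-block. Uniformly over the other cells, the length tends to $1$ and the shorter leg tends to $0$.

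$(iii)$ If $j$ is optimal, then $(2j-1)^2\sigma<1<(2w_j+1)^2\sigma$.
\end{lemma}

\begin{proof}
Put $b(S,T)=3S\big(\sigma(T+S/2)^2-S^2/4\big)$, so that
\[
S^3+b(S,T)=\tfrac14(1-\sigma)S^3+\sigma\big((T+S)^3-T^3\big).
\]
For positive $S_1,\dots,S_i$ with sum $R$, define
\[
F(S_1,\dots,S_i)=\sum_{r=1}^i\big(\vp(S_r)+b(S_r,S_1+\dots+S_{r-1})\big),
\]
and let $F=0$ for the empty list. Telescoping, and using $w_i^{-2}=\sigma+(1-\sigma)/(4i^2)$, we get
\begin{equation}\label{F}
F=-2(w_i-i)+w_i\,\vp\Big(\frac R{w_i}\Big)+\frac{1-\sigma}4\Big(\sum_rS_r^3-\frac{R^3}{i^2}\Big).
\end{equation}
Hence $F\ge-2\delta$, with equality exactly when $i$ is optimal and every $S_r$ equals $w_i/i$.

Let $j$ be optimal, and take the list of $j$ entries $S=w_j/j>1$. Appending the entry $1$ strictly increases $F$, so $b(1,w_j)>0$. Deleting the last entry cannot decrease $F$, so $b(S,(j-1)S)\le-\vp(S)<0$. These two inequalities are $(iii)$.

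Now take an ordered partition. List its cells so that each mixed cell is preceded by exactly those cells which lie between it and the vertex. For a cell $C$ with legs $x$ and $y$, put $S=x+y$ and $\lambda=4xy/S^2\in[0,1]$, and let $T$ be the total length of the preceding cells. If $C$ is mixed, let $c_1,c_2$ be the midpoints of its two intervals, at distances $X,Y$ from the vertex. Then $X+Y=T+S/2$, and
\begin{equation}\label{dist}
|c_1-c_2|^2=\sigma(X+Y)^2+(1-\sigma)(X-Y)^2\ge\sigma(T+S/2)^2.
\end{equation}
By \eqref{merge}, $12Q(C)=S^3-3Sxy+12(xy/S)|c_1-c_2|^2$. Therefore
\begin{equation}\label{cell}
e(C)\ge\vp(S)+\lambda\,b(S,T),
\end{equation}
with equality if $X=Y$. For pure cells, $\lambda=0$ and \eqref{cell} is an equality.

The right side of \eqref{cell} is affine in $\lambda$, so each cell can be compared with a pure cell or with a symmetric one. Let $J$ be the set of mixed cells with $b(S,T)<0$, and let $S_1,\dots,S_i$ be their lengths in order. For $C\in J$, let $T'\le T$ be the total length of the preceding members of $J$. Since $b(S,T)-b(S,T')\ge3\sigma S^2(T-T')$, summing \eqref{cell} gives
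\begin{equation}\label{master}
\begin{split}
\sum e(C)\ge F(S_1,\dots,S_i)&+\sum_{C\notin J}\big(\vp(S)+\lambda b(S,T)\big)\\
&+\sum_{C\in J}\big((1-\lambda)|b(S,T)|+3\sigma S^2(T-T')\big).
\end{split}
\end{equation}
Every term in the last two sums is nonnegative. This proves the inequality in $(i)$.

In the setting of $(ii)$, both sums tend to $0$ and $F\to-2\delta$. By \eqref{F}, we may pass to a subsequence on which $i$ equals a fixed optimal $j$, and then $S_r\to w_j/j$. The cells outside $J$ have $\vp(S)\to0$, so $S\to1$. As $T-T'\to0$ on $J$, eventually none of them precedes a member of $J$. By $(iii)$, $b(S,T)$ stays below a negative constant on $J$, and above a positive constant on the other mixed cells. Thus $\lambda\to1$ on $J$ and $\lambda\to0$ elsewhere, which is $(ii)$.

Applied to a constant sequence, $(ii)$ shows that equality in $(i)$ requires the stated form. Conversely, a standard block has $\lambda=1$ and $X=Y$ in every cell, so its total excess is $F(w_j/j,\dots,w_j/j)=-2\delta$.
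\end{proof}

Let $\Gamma$ now be the boundary of a simple polygon $A_1\cdots A_m$, and let $V_n$ refer to the uniform probability distribution on $\Gamma$. Write $\ell_i=|A_iA_{i+1}|$ and $L=\sum\ell_i$, with indices modulo $m$. Let $\theta_i\in(0,\pi)$ be the angle between the sides at $A_i$, and put
\[
\Delta=\sum_{i=1}^m\delta(\theta_i),\qquad N=n+\Delta.
\]
Given integers $j_i$ optimal for $\theta_i$, define
\[
q_i=\frac{N\ell_i}L-\frac{w_{j_i}(\theta_i)+w_{j_{i+1}}(\theta_{i+1})}2,\qquad\text{so that}\qquad\sum q_i=n-\sum j_i.
\]
Let $d>0$ be the minimum, over $x\in\Gamma$, of the third smallest of the $m$ distances from $x$ to the sides.

\begin{theorem}\label{ThLower}
If $n>(L/d)^{3/2}$, then
\[
V_n\ge\frac{L^2}{12(n+\Delta)^2}.
\]
For such $n$, equality holds if and only if all the $q_i$ are nonnegative integers for some choice of optimal $j_i$. In that case the optimal sets are exactly the sets of centroids of the partitions made, for such a choice, of standard $j_i$-blocks scaled by $L/N$ and of segments of length $L/N$.
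\end{theorem}

\begin{proof}
Let $\rho$ be the greatest distance from a point of $\Gamma$ to a given optimal set. The quantizers lie in the convex hull of $\Gamma$, so $\rho\le L/2$. Comparing with $n$ arcs of equal length, we have
\[
\frac{2\rho^3}{3L}=\frac1L\int_{-\rho}^{\rho}(\rho-|t|)^2\,dt\le V_n\le\frac{L^2}{12n^2}.
\]
Thus every cell has diameter at most $2\rho\le Ln^{-2/3}<d$, and no cell meets three sides. The distance between two disjoint sides is attained at a vertex, so it is at least $d$. Hence each cell is an interval on one side, or is mixed at one vertex.

Let $W_i$ be the smallest wedge containing the cells mixed at $A_i$; it is empty if there are none. By convexity of the distance to a segment, each point of $W_i$ is at distance less than $d$ from both sides at $A_i$. So the $W_i$ are disjoint, and each is a union of cells forming an ordered partition.

Rescale $\Gamma$ to length $N$, and use length as the measure. Put $E=\sum e(C)+2\Delta$, which equals $12\sum Q(C)-N$. In the original scale,
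\begin{equation}\label{VE}
V_n=\frac{L^2}{12N^2}\Big(1+\frac EN\Big),
\end{equation}
while
\begin{equation}\label{Esplit}
E=\sum_{i=1}^m\Big(2\delta(\theta_i)+\sum_{C\subset W_i}e(C)\Big)+\sum_{\text{other }C}\vp(S).
\end{equation}
By Lemma~\ref{wedge}$(i)$, $E\ge0$. If $E=0$, there is a standard block with optimal $j_i$ at every vertex and all other cells have length $1$; the number of these on the $i$th side is then $q_i$. Conversely, if the $q_i$ are nonnegative integers, this partition exists, has $n$ cells and has $E=0$.
\end{proof}

When the $q_i$ are not integers, the loss is measured by the bounded sequence
\[
D_n=\min\sum_{i=1}^m\frac L{\ell_i}(k_i-q_i)^2,
\]
where the minimum is over optimal $j_i$ and integers $k_i$ with $\sum k_i=n-\sum j_i$.

\begin{theorem}\label{ThLarge}
As $n\to\infty$,
\[
V_n=\frac{L^2}{12(n+\Delta)^2}+\frac{L^2D_n}{4n^4}+o(n^{-4}).
\]
For all large $n$, every optimal set has the following form. Near $A_i$ it has exactly $j_i$ points off $\Gamma$, where $j_i$ is optimal for $\theta_i$, and these lie within $o(1/n)$ of the bisector of the angle. All its other points lie on the sides, equally spaced on each side.
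\end{theorem}

\begin{proof}
We keep the scale in which $\Gamma$ has length $N$. Take $j_i,k_i$ attaining $D_n$. Place standard blocks at the vertices, and cut the rest of the $i$th side into $k_i$ equal intervals. This shows that an optimal set has
\[
E\le\sum k_i\,\vp(q_i/k_i)=3D_n/N+O(N^{-2}).
\]
So each nonnegative term of \eqref{Esplit} tends to $0$. It suffices to argue along subsequences, and we may assume that the conclusion of Lemma~\ref{wedge}$(ii)$ holds for every $W_i$, with $j=j_i$.

Suppose that there are more than $j$ mixed cells at $A_i$. The last of them, $C$, has legs $x\to1$ and $y\to0$, and $T\ge w_j-o(1)$. Let $z$ be the far endpoint of its short interval. By \eqref{dist},
\[
|z-c(C)|\ge\frac xS\,|c_1-c_2|-\frac y2\ge\sqrt\sigma\,\Big(w_j+\frac12\Big)-o(1),
\]
and the constant on the right exceeds $\frac12$ by Lemma~\ref{wedge}$(iii)$. All cells, and hence all the wedges, have diameter $o(N)$, so the next cell beyond $z$ is pure. Its length tends to $1$, so its centroid is at distance $\frac12+o(1)$ from $z$. This contradicts $z\in C$.

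Thus there are exactly $j_i$ mixed cells at $A_i$. They converge to the standard block, whose centroids lie on the bisector. Two adjacent pure cells on a side have equal length, because their common endpoint is equidistant from their midpoints. This gives the stated form.

Let the $i$th side carry $k_i$ pure cells of length $S_i$. Then $S_i\to1$ and $k_iS_i=q_i+o(1)$, and \eqref{Esplit} yields
\[
E\ge\sum_i\frac{(S_i+2)(k_iS_i-k_i)^2}{k_i}=\frac{3+o(1)}N\sum_i\frac L{\ell_i}\big(q_i-k_i+o(1)\big)^2.
\]
Since $E=O(1/N)$, the differences $q_i-k_i$ are bounded, and so $E\ge(3D_n+o(1))/N$. The expansion now follows from \eqref{VE}.
\end{proof}

\begin{prop}\label{angle}
The equation $w_2(\theta)-w_1(\theta)=1$ has one root $\theta_*\in(0,\pi)$, and $\theta_*>30^\circ$; numerically, $\theta_*=30.0006\ldots^\circ$. If $\theta>\theta_*$, only $j=1$ is optimal. If $\theta<\theta_*$, every optimal $j$ is at least $2$. As $\theta\to0$, the optimal $j$ satisfy $j\theta\to(2^{2/3}-1)^{1/2}$.
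\end{prop}

\begin{proof}
The function $w_2-w_1=4(1+15\sigma)^{-1/2}-2(1+3\sigma)^{-1/2}$ equals $2$ at $\sigma=0$ and $0$ at $\sigma=1$. Its derivative is negative, because $((1+15\sigma)/(1+3\sigma))^{3/2}\le8<10$. At $30^\circ$ we have $\sigma=(2-\sqrt3)/4$, $w_2=2.825032\ldots$ and $w_1=1.825010\ldots$, so $\theta_*>30^\circ$.

As a function of a real variable $j>0$, $w_j$ has the decreasing derivative $2(1-\sigma)(1-\sigma+4\sigma j^2)^{-3/2}$. This gives the two assertions about $\theta\ne\theta_*$. For small $\theta$, an optimal $j$ is within $1$ of the point where this derivative equals $1$, which gives the limit.
\end{proof}

\begin{remark}
For a regular $m$-gon, $j_i=1$ and $q_i=n/m-1$. Above its threshold, Theorem~\ref{ThLower} therefore proves \eqref{hex} and the formula of \cite{HMRT} without an appeal to symmetry. For the hexagon the threshold is $n\ge42$. By Theorem~\ref{ThLarge}, exactly six quantizers lie off the hexagon for all large $n$, so \cite[Proposition~3.10]{PRRSS} should be read as a statement about their limits.

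Equality is not confined to regular polygons. For the rhombus of side one with angles $30^\circ$ and $150^\circ$, the optimal integers are $2$ and $1$. For $n=4k+6$ and $k$ large, all the $q_i$ equal $k$. The optimal set is then unique, has two points in each sharp corner, and
\[
V_n=\frac1{3\big(2k+w_2(30^\circ)+w_1(150^\circ)\big)^2}.
\]
\end{remark}

The corner term is unchanged when the sides are bent.

\begin{prop}\label{curved}
For the uniform distribution on a curve with corners, of length $L$ and with angles $\theta_i$, we have
\[
V_n=\frac{L^2}{12\big(n+\sum\delta(\theta_i)\big)^2}+O(n^{-4}).
\]
\end{prop}

\begin{proof}
Rescale to length $N=n+\sum\delta(\theta_i)$. By \eqref{VE}, we must show that $E=O(1/N)$. The curvature is now $O(1/N)$. By \eqref{Q}, a smooth arc of bounded length $S$ has excess $\vp(S)+O(N^{-2})$. An arc of bounded length through a corner can be straightened onto a wedge of the same angle, preserving length. This multiplies distances by $1+O(1/N)$, and so changes each excess by $O(1/N)$. Hence the trial partition in the proof of Theorem~\ref{ThLarge} gives $E\le O(1/N)$.

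For the lower bound, take an optimal set and a cell whose distance from the corners exceeds a large constant. By Lemma~\ref{delone}, the cells near it lie on a smooth arc of bounded length, along which the tangent turns by $O(1/N)$. Their centroids are uniformly separated and lie within $O(1/N)$ of a tangent line. So the perpendicular bisector of any two of them crosses this arc at most once, and the cell is an arc.

We can therefore enclose each corner in an arc of bounded length which is a union of $O(1)$ cells, in such a way that all other cells are smooth arcs. The latter have total excess at least $-O(1/N)$. Straighten each enclosing arc, and replace its partition by an optimal one with the same number of cells. The replacement does not increase the total excess, and it is ordered. Lemma~\ref{wedge}$(i)$ now gives $E\ge-O(1/N)$.
\end{proof}

\section{Quantization for mixtures of arbitrary weight on a semicircular curve}\label{secsemi}

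Let $\Gamma$ be the boundary of the upper half of the unit disc. For $0<p<1$, let $P=pP_1+(1-p)P_2$, where $P_1$ and $P_2$ are the uniform distributions on the base and on the arc. The density of $P$ is $f=p/2$ on the base and $g=(1-p)/\pi$ on the arc. Put
\[
\tau=\Big(\frac fg\Big)^{2/3},\qquad\Lambda=2f^{1/3}+\pi g^{1/3},\qquad\kappa=\frac{2f^{1/3}}\Lambda=\frac{2\sqrt\tau}{2\sqrt\tau+\pi}.
\]
Constants in this section may depend on $p$.

Lemma~\ref{wedge} does not apply when $f\ne g$. Instead we use the right angles, together with the transfer of part of a cell to another cell, as in Hartigan's method for $k$-means (see \cite{TV}).

\begin{lemma}\label{arcs}
For all large $n$, each cell of an optimal set for $P$ is a subarc of $\Gamma$, up to a null set.
\end{lemma}

\begin{proof}
Let $B$ be the cell of a quantizer $b$, and let $I$ be the shortest closed subarc containing almost all of $B$. Its length is $O(1/n)$ by Lemma~\ref{delone}. Suppose that the cell $A$ of another quantizer $a$ has positive measure in $I$. Since $\Gamma$ is convex, the points of $\Gamma$ strictly nearer to $a$ than to $b$ form a subarc. This subarc contains almost all of $A$ and misses $B$. So it lies inside $I$ and splits $B$ into parts $B_1,B_2$, with positive masses $m_1,m_2$ and centroids $c_1,c_2$.

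The corners are right angles, so any two unit tangents on $I$ have scalar product at least $-O(1/n)$. Writing chords as integrals of tangents and averaging, we get $(a-c_1)\cdot(c_2-a)\ge-O(n^{-3})$, that is,
\[
|c_1-c_2|^2\ge|c_1-a|^2+|c_2-a|^2-O(n^{-3}).
\]
Let $M=P(A)$. Moving $B_i$ from $B$ to $A$ cannot lower the error, so by \eqref{merge},
\[
\frac{m_1m_2}{m_1+m_2}|c_1-c_2|^2\le\frac{m_iM}{m_i+M}|c_i-a|^2\qquad(i=1,2).
\]
Divide by $m_i$, add, and compare with the previous inequality. This gives
\[
\sum_{i=1}^2\frac{m_i}{m_i+M}|c_i-a|^2=O(n^{-3}).
\]
But $c_i$ is at least as near to $b$ as to $a$, so $|c_i-a|\ge|a-b|/2$. By Lemma~\ref{delone}, the left side is at least a constant times $n^{-2}$. This is impossible for large $n$.
\end{proof}

The cost of a corner cell will be described by the functions
\[
\Phi(u,v)=4(u^3+v^3)-\frac{3(\tau u^4+v^4)}{\tau u+v},\qquad\Phi_1(u,v)=-\frac{2\sqrt\tau\,u^2v^3}{\tau u+v},
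\]
where $u,v\ge0$, and both are taken to vanish at the origin.

\begin{lemma}\label{corner}
The polynomial
\[
\Pi(z)=\tau(\tau-1)z^4+4\tau z^3+4(1-\tau^2)z^2-4\tau z+\tau-1
\]
has exactly one root $z_0$ in $(\frac12,2)$, and this root is simple. Put
\[
v_0=\frac{\tau z_0+1}{\sqrt{\tau z_0^4+(2\tau z_0+1)^2}},\qquad u_0=z_0v_0,\qquad w=u_0+v_0.
\]
Then $G(u,v)=\Phi(u,v)-3(u+v)+2w$ is nonnegative and vanishes only at $(u_0,v_0)$. Its Hessian matrix $H$ at that point is positive definite.
\end{lemma}

\begin{proof}
With $z=u/v$, differentiation gives
\[
\Phi_u=3v^2\,\frac{z^2(\tau z+2)^2+\tau}{(\tau z+1)^2},\qquad\Phi_v=3v^2\,\frac{\tau z^4+(2\tau z+1)^2}{(\tau z+1)^2}.
\]
Thus $\Phi_u-\Phi_v=3v^2\Pi(z)/(\tau z+1)^2$. By the symmetry $(u,v,\tau)\mapsto(v,u,1/\tau)$, we may assume $\tau\ge1$. If $\tau=1$, then $\Pi(z)=4z(z^2-1)$. If $\tau>1$, the coefficients of $\Pi$ change sign twice, and
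\[
\Pi(0)>0,\qquad\Pi(\tfrac12)=-\tfrac1{16}(15\tau^2+9\tau)<0,\qquad\Pi(2)=9\tau+15>0.
\]
By Descartes' rule there are then exactly two positive roots, both simple, and $z_0$ is the larger.

On the segment $u+v=1$, the function $\Phi$ equals $1$ at both ends. Its only interior local minimum is at $z=z_0$, and it increases from there to the end $v=0$. So this is its unique global minimum, say $\Phi_*$. It is positive, since $\Phi\ge u^3+v^3$.

By homogeneity, $\Phi-3(u+v)$ has a unique minimum on the quadrant. It lies on the ray $z=z_0$, at $u+v=\Phi_*^{-1/2}$, and its value is $-2(u+v)$. The equation $\Phi_v=3$ identifies this point as $(u_0,v_0)$. Euler's identity shows that $H$ maps $(u_0,v_0)$ to $(6,6)$. Hence $(u_0,v_0)$ and $(1,-1)$ are $H$-orthogonal, and $H$ is positive on the first. It is positive on the second because $\Pi'(z_0)>0$.
\end{proof}

Let $\nu=(1/\kappa,-1/(1-\kappa))$. With $\nabla\Phi_1$ evaluated at $(u_0,v_0)$, define
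\begin{align*}
\beta&=2\kappa(w-1)-2u_0+\frac12,\\
\gamma&=\frac{1-2\kappa}{6\kappa(1-\kappa)}+\frac{\pi^2\kappa}{45(1-\kappa)}+2\pi\kappa\;\nu\cdot H^{-1}\nabla\Phi_1.
\end{align*}
From now on, $N=n+2(w-1)$ and $q=\kappa N-2u_0=\kappa n+\beta-\frac12$.

\begin{theorem}\label{ThSemi}
Fix $0<p<1$. For all large $n$, every optimal set of $n$-means for $P$ is symmetric about the vertical axis. Its cells are two subarcs containing the corners in their interiors, $k$ equal segments of the base, and $n-k-2$ equal circular arcs. The set is determined by $k$, and
\begin{equation}\label{kn}
\Big|k-q-\frac\gamma n\Big|\le\frac12+\frac K{n^2}
\end{equation}
for a constant $K$. In particular, $k=\lfloor\kappa n+\beta+\gamma/n\rfloor$ whenever $\langle\kappa n+\beta+\gamma/n\rangle>K/n^2$. Moreover,
\[
V_n=\frac{\Lambda^3}{12N^2}+\frac{\Lambda^3}{12(1-\kappa)N^4}\Big(\frac{3\langle q\rangle^2}\kappa+2\pi\Phi_1(u_0,v_0)-\frac{\pi^2}{30}\Big)+O(n^{-5}).
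\]
\end{theorem}

\begin{proof}
\emph{Step 1: the cost of a cell.} Put $h=\Lambda/N$. Measure length in units of $hf^{-1/3}$ on the base, and in units of
\[
\eps=hg^{-1/3}=\frac\pi{(1-\kappa)N}
\]
on the arc. The base and the arc then have lengths $\kappa N$ and $(1-\kappa)N$. For a cell of length $S$ in these units, put $e(C)=12Q(C)/h^3-3S+2$. For a partition into $n$ cells, put $E=\sum e(C)+4(w-1)$. Then
\begin{equation}\label{VE2}
\sum Q(C)=\frac{\Lambda^3}{12N^2}\Big(1+\frac EN\Big).
\end{equation}

A segment of the base has $e=\vp(S)$. A circular arc of angle $t=\eps S$ has $Q=g\big(t-(2-2\cos t)/t\big)$, so its excess is
\[
\vp_\eps(S)=\vp(S)-\eps^2S^5/30+O(\eps^4),
\]
an analytic function of $(S,\eps)$. Consider next a subarc containing a corner, with legs $u$ on the base and $v$ on the arc. Their Euclidean lengths are $x=\eps u/\sqrt\tau$ and $y=\eps v$. Taking the corner as the origin, we find
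\[
Q=\frac{fx^3}3+2g(y-\sin y)-\frac{\big(fx^2/2+g(y-\sin y)\big)^2+g^2(1-\cos y)^2}{fx+gy}.
\]
Expansion in $\eps$ shows that $e+2(w-1)$ equals
\[
G_\eps(u,v)=G(u,v)+\eps\,\Phi_1(u,v)+\eps^2\Phi_2(u,v,\eps),
\]
where $\Phi_2$ is analytic for $\tau u+v>0$.

\emph{Step 2: the form of an optimal set.} By Lemma~\ref{arcs}, its cells are subarcs. Choose a cell containing each corner, with legs $(u,v)$ and $(u',v')$. By Lemma~\ref{delone} and Step~1,
\[
E=G(u,v)+G(u',v')+\sum_{\text{other }C}\vp(S)+O(1/N).
\]
A trial partition with legs $(u_0,v_0)$, with $\lfloor q\rfloor$ equal segments, and with equal circular arcs has $E=O(1/N)$. So for optimal sets, both pairs of legs tend to $(u_0,v_0)$, and $\sum\vp(S)=O(1/N)$.

For segments and for short circular arcs, the distance from an endpoint to the centroid increases strictly with the length. Hence the $k$ cells inside the base have a common length $S$, and the $m=n-k-2$ cells inside the arc are also equal. From $k\vp(S)\ge2(kS-k)^2/k$ and $kS=q+o(1)$, we see that $r=q-k$ is bounded.

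Put $q'=(1-\kappa)N-2v_0$, so that $m=q'+r$. For any integer $k$ with $r$ bounded, the partition of this form with prescribed legs has
\begin{align*}
E_k={}&G_\eps(u,v)+G_\eps(u',v')+k\,\vp\Big(1+\frac{r-(u+u'-2u_0)}k\Big)\\
&+m\,\vp_\eps\Big(1-\frac{r+(v+v'-2v_0)}m\Big).
\end{align*}
On a small fixed ball about $(u_0,v_0,u_0,v_0)$, this differs from $G(u,v)+G(u',v')$ by $O(1/N)$ in the $C^2$ norm. By Lemma~\ref{corner}, $E_k$ is strictly convex there, and its unique minimizer is within $O(1/N)$ of the center. Exchanging the corners preserves $E_k$, so the minimizer has $(u,v)=(u',v')$. An optimal set must correspond to this minimizer. It is therefore symmetric and determined by $k$.

\emph{Step 3: the choice of $k$.} Write $(u,v)=(u',v')=(u_0,v_0)+\zeta$ with $\zeta=O(1/N)$. Use $k\vp(1+X/k)=3X^2/k+X^3/k^2$, together with $k=q-r$ and $m=q'+r$. Evaluating $\Phi_1$, $\nabla\Phi_1$ and $\Phi_2$ at $(u_0,v_0)$, with $\eps=0$ in $\Phi_2$, we obtain
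\begin{align*}
E_k={}&3r^2\Big(\frac1q+\frac1{q'}\Big)+4r^3\Big(\frac1{q^2}-\frac1{q'^2}\Big)-\frac{\eps^2}{30}(q'-4r)+2\eps\Phi_1+2\eps^2\Phi_2\\
&+\zeta\cdot H\zeta+2\omega\cdot\zeta+O(N^{-3}),\qquad\text{where }\omega=\eps\nabla\Phi_1-\frac{6r}N\,\nu.
\end{align*}
The least value of $\zeta\cdot H\zeta+2\omega\cdot\zeta$ is $-\omega\cdot H^{-1}\omega$, attained at a point of size $O(1/N)$. So, uniformly for bounded $r$, the minimum of $E_k$ is
\begin{equation}\label{Ek}
E_k^*=a_n+b_nr^2+\frac{C_1r+C_3r^3}{N^2}+O(N^{-3}),
\end{equation}
where $a_n$ and $b_n$ do not depend on $r$, and
\begin{gather*}
a_n=\frac{2\pi\Phi_1-\pi^2/30}{(1-\kappa)N}+O(N^{-2}),\qquad b_n=\frac3{\kappa(1-\kappa)N}+O(N^{-2}),\\
C_1=\frac{2\pi^2}{15(1-\kappa)^2}+\frac{12\pi}{1-\kappa}\,\nu\cdot H^{-1}\nabla\Phi_1,\qquad C_3=\frac4{\kappa^2}-\frac4{(1-\kappa)^2}.
\end{gather*}
Now $\gamma=\kappa(1-\kappa)(C_1+C_3/4)/6$, and $r^3-(r-1)^3=\frac14+3(r-\frac12)^2$. Hence
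\[
\frac{\kappa(1-\kappa)N}6\,(E_k^*-E_{k+1}^*)=\Big(r-\frac12\Big)\big(1+O(1/N)\big)+\frac\gamma N+O(N^{-2}).
\]
An optimal $k$ satisfies $E_k^*\le E_{k+1}^*$ and $E_k^*\le E_{k-1}^*$. Applying the last formula to $k$ and to $k-1$ gives $|r+\gamma/N|\le\frac12+O(N^{-2})$, which is \eqref{kn}. It follows that $r^2=\langle q\rangle^2+O(1/n)$. Then \eqref{VE2} and \eqref{Ek} give the expansion of $V_n$.
\end{proof}

By \eqref{kn}, the formula $\lfloor\kappa n+\beta\rfloor$ fails when the term $\gamma/n$ carries $\kappa n+\beta$ across an integer, and we need to count such $n$. For a constant shift, the next lemma is a case of a theorem of Schmidt \cite{S}. Here the shift varies with the slope, so we include a proof. Related ergodic results for variable shifts are in \cite{FSU}.

\begin{lemma}\label{metric}
Let $B$ be a real $C^1$ function on $(0,1)$. For almost every $x$, every $c>0$ and either sign,
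\[
\operatorname{card}\big\{n\le X:\ \{\pm(nx+B(x))\}\le c/n\big\}=(c+o(1))\log X.
\]
\end{lemma}

\begin{proof}
After restricting $B$ to a compact subinterval and extending it, we may assume that $B$ is $C^1$ on $\mathbb R/\mathbb Z$. Norms below are taken on this circle. Fix the sign and rationals $c,\eta>0$ with $c\eta<1$. For large $j$, put $N_j=(1+\eta)^j$ and $I_j=\mathbb Z\cap[N_j,N_{j+1})$. Let $\chi_j(t)$ be the indicator of the condition $\{\pm t\}\le c/N_j$, and put
\[
Z_j(x)=\sum_{n\in I_j}\chi_j(nx+B(x)),\qquad m_j=\frac{c\operatorname{card}I_j}{N_j}\to c\eta.
\]
We claim that $J^{-1}\sum_{j\le J}Z_j\to c\eta$ almost everywhere. This suffices. Indeed, $c/((1+\eta)N_j)\le c/n\le c/N_j$ on $I_j$, so letting $\eta\to0$ proves the lemma for rational $c$. Monotonicity then gives it for all $c$.

\emph{Truncation.} The function $Z_j(x)$ counts points of $\mathbb Z^2$ in a parallelogram of area $c\eta<1$. A triangle in this parallelogram has area less than $\frac12$, so the points are collinear. Suppose $Z_j(x)>t$ for an integer $t\ge1$. The closest two points then give an integer $s$ with $1\le s\le\eta N_j/t$ and $\langle sx\rangle\le c/(N_jt)$. Thus the set where $Z_j>t$ has measure at most $2/t^2$. For $Y_j=\min(Z_j,j^2)$, it follows that
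\[
\|Z_j\|_1=O(1),\qquad\|Z_j-Y_j\|_1=O(j^{-2}),\qquad\|Y_j\|_2^2=O(\log j).
\]

\emph{High frequencies.} Take a Schwartz function $\psi$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $T_A$ denote convolution with $A\psi(Ax)$. These operators are uniformly bounded on $L^1$ and $L^2$. Since $nx+B(x)$ is increasing for large $n$, the total variation of $Z_j$ is $O(N_j^2)$. With $A_j=j^2N_j^2$, we therefore have $\|Z_j-T_{A_j}Z_j\|_1=O(j^{-2})$.

\emph{Low frequencies.} Let $\Psi_j$ be the periodic primitive of $\chi_j-c/N_j$ with mean zero. For $l\ne0$, its Fourier coefficient $\widehat\Psi_j(l)$ is $O(\min(N_j^{-1}|l|^{-1},l^{-2}))$, so $\sum_l|\widehat\Psi_j(l)|=O(j/N_j)$. Put
\[
U_j(x)=\sum_{n\in I_j}\frac{\Psi_j(nx+B(x))}n=\sum_{l\ne0}\widehat\Psi_j(l)\,e^{2\pi ilB(x)}\sum_{n\in I_j}\frac{e^{2\pi ilnx}}n.
\]
By partial summation and the $L^1$ bound for the Dirichlet kernel, the inner sum has $L^1$ norm $O(j/N_j)$. Hence $\|U_j\|_1=O(j^2/N_j^2)$. Also,
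\[
\|U_j'-(Z_j-m_j)\|_1\le\|B'\|_\infty\,(\|Z_j\|_1+m_j)/N_j.
\]
Since $\|T_AU_j'\|_1=O(A\|U_j\|_1)$, the choice $A_j'=N_j^2/j^4$ gives $\|T_{A_j'}Z_j-m_j\|_1=O(j^{-2})$.

\emph{Conclusion.} Put $R_j=(T_{A_j}-T_{A_j'})Y_j$. The estimates above give $\|Z_j-m_j-R_j\|_1=O(j^{-2})$, so $\sum_j(Z_j-m_j-R_j)$ converges almost everywhere. The frequencies $l$ of $R_j$ satisfy $A_j'\le|l|\le2A_j$. Thus, for $i,j\le J$, the functions $R_i$ and $R_j$ are orthogonal unless $|i-j|=O(\log J)$. Consequently $\|\sum_{j\le J}R_j\|_2^2=O(J\log^2J)$. Chebyshev's inequality and the Borel--Cantelli lemma prove the claim as $J$ runs through the squares. Since $Z_j\ge0$, it holds for all $J$.
\end{proof}

Choose any optimal set for each $n$, and let $k(n)$ be the number of its points on the base. For real $\kappa'$ and $\beta'$, let
\[
\mathcal M(X;\kappa',\beta')=\operatorname{card}\big\{n\le X:\ k(n)\ne\lfloor\kappa'n+\beta'\rfloor\big\}.
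\]

\begin{theorem}\label{ThFloor}
$(i)$ If $\kappa$ is irrational, then $\mathcal M(X;\kappa,\beta)=o(X)$, whereas $\liminf\mathcal M(X;\kappa',\beta')/X>0$ for every other pair $(\kappa',\beta')$.

$(ii)$ For almost every $p\in(0,1)$, we have $\gamma\ne0$ and
\[
\mathcal M(X;\kappa,\beta)=(|\gamma|+o(1))\log X.
\]
For these $p$, every pair satisfies $\liminf\mathcal M(X;\kappa',\beta')/\log X\ge|\gamma|$, with equality only for $(\kappa,\beta)$.

$(iii)$ For a dense set of $p$, some formula $\lfloor\kappa n+\beta'\rfloor$ equals $k(n)$ for all large $n$.
\end{theorem}

\begin{proof}
Put $x_n=\kappa n+\beta$. By \eqref{kn}, $k(n)=\lfloor x_n\rfloor$ unless $\langle x_n\rangle=O(1/n)$. For irrational $\kappa$ the sequence $x_n$ is equidistributed modulo one, so these exceptions have density zero. For the same reason, $\lfloor\kappa n+\beta'\rfloor\ne\lfloor x_n\rfloor$ on a set of density $\min(1,|\beta'-\beta|)$. A formula with $\kappa'\ne\kappa$ fails for all large $n$. This proves $(i)$.

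The map $p\mapsto\kappa$ is an analytic diffeomorphism of $(0,1)$. Since $z_0$ is a simple root, $\beta$ and $\gamma$ are analytic functions of $\kappa$. As $p\to0$, we have $\tau\to0$ and $\Pi(z)\to4z^2-1$. Hence $(u_0,v_0)\to(\frac12,1)$, $H\to\operatorname{diag}(12,6)$ and $\nabla\Phi_1\to0$. It follows that $\gamma=1/(6\kappa)+O(1)$. So $\gamma$ is not identically zero, and its zeros are isolated.

Thus, for almost every $p$, the number $\kappa$ is irrational, $\gamma\ne0$, and Lemma~\ref{metric} holds at $x=\kappa$ with $B=\beta$. Suppose that $\gamma>0$, and let $0<\eta<\gamma$. For large $n$, \eqref{kn} gives
\[
0<\{-x_n\}\le\frac{\gamma-\eta}n\quad\Longrightarrow\quad k(n)\ne\lfloor x_n\rfloor\quad\Longrightarrow\quad\{-x_n\}\le\frac{\gamma+\eta}n.
\]
If $\gamma<0$, the same holds with $\{x_n\}$ and $|\gamma|$. At most one $x_n$ is an integer. Lemma~\ref{metric} now gives the asymptotic formula in $(ii)$ as $\eta\to0$, and the rest of $(ii)$ follows from $(i)$.

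Finally, let $\kappa$ be rational and $\gamma\ne0$, which holds for a dense set of $p$. Then $\{x_n\}$ takes finitely many values. For large $n$, \eqref{kn} gives $k(n)=\lfloor x_n\rfloor$ if $\gamma>0$, and $k(n)=\lfloor x_n-\eta\rfloor$ with a small fixed $\eta>0$ if $\gamma<0$.
\end{proof}

\begin{remark}
For the weight $p=\frac12$ of \cite{PRRSS}, the slope
\[
\kappa=\frac1{1+(\pi/2)^{2/3}}\approx0.42530
\]
is irrational, since $\pi$ is transcendental. The other constants are $u_0\approx0.7054$, $v_0\approx0.5688$, $\beta\approx-0.6776$ and $\gamma\approx0.644$. The quantization dimension $\lim2\log n/(-\log V_n)$ is $1$, and the quantization coefficient $\lim n^2V_n$ is $\Lambda^3/12\approx2.1665$. The starting value $\lfloor n(\sqrt2-1)\rfloor$ falls short of $k(n)$ by about $0.011n$ for large $n$.

The formula $\lfloor\kappa n+\beta\rfloor$ reproduces the values of $k$ reported in \cite{PRRSS} for $4\le n\le9$ and for $n=40,51,1000$. For $n=2500$ and $n=5000$ it gives $1062$ and $2125$, whereas $1042$ and $2083$ are reported there. As our threshold is not explicit, Theorem~\ref{ThSemi} does not settle these two cases, but it shows that their ratio $k/n\approx0.417$ cannot persist.
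\end{remark}

Theorem~\ref{ThFloor}$(ii)$ does not apply to a prescribed weight, and we leave the original case as a conjecture.

\begin{conj}
For $p=\frac12$, we have $\mathcal M(X;\kappa,\beta)=(\gamma+o(1))\log X$.
\end{conj}

\end{document}
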